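# Adaptive Derivative Estimation without Lepski's Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator that chooses its window from the data pays a logarithmic price in pointwise risk, under both Gaussian and one-sided noise. We determine when this price can be avoided. We introduce the Leaning Adaptive Window Estimator (LAWE), a causal differentiator obtained by modifying the residual test of the Adaptive Windowing Velocity Estimator (AWVE). For every bounded noise sequence, whenever its test stops, its velocity estimate equals the true velocity at some instant of the window. This yields a pathwise oracle inequality that does not depend on the number of candidate windows. For log-concave noise, we prove that pointwise adaptation without loss is possible if and only if the mass near each edge of the support is comparable to the squared Hellinger distance between shifts. Whenever it is possible, LAWE achieves it. For deterministically quantized samples of an accelerating signal, we find the minimax time-averaged $L^r$ velocity error for every $r\ge1$. It has a phase transition at $r=3$, and LAWE attains it.

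## 1 Introduction

A controller or pointing device needs the present velocity of a signal and has only noisy past samples. A short window lets noise through and a long one lags, so the window is chosen from the data.

Murin and Ercan [1] compare three ways of choosing it. The first is their rule SURDE, based on Stein's unbiased risk. The second is the Intersection of Confidence Intervals (ICI) rule. The third is AWVE [2], which lengthens the window while the residuals of a polynomial fit stay inside a band. They treat AWVE as a heuristic relative of ICI and state no oracle inequality for it. In their synthetic Gaussian experiments it has the largest overall error of the three.

AWVE, however, was designed for encoders, whose error is bounded. This suggests a question: *for which noise can a residual test choose the window at no cost, and can any other rule do so more often?* We answer it for all log-concave noise laws, and then treat quantization itself.

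### 1.1 Related Work

#### 1.1.1 Pointwise Adaptation

Lepski [3] showed that under Gaussian noise no estimator attains the pointwise minimax rate on two Hölder classes at once; see also Brown and Low [4]. The ICI rule [5, 6] pays the resulting logarithm.

Noise with a sharp edge permits faster rates. For known smoothness, see Hall and Van Keilegom [7] and the local midrange estimators of Müller and Wefelmeyer [8]. The closest adaptive results are those of Chichignoud [9], for multiplicative uniform noise, and Jirak, Meister and Reiß [10], for one-sided noise. Both lose a logarithm at a point, and [10] proves that the loss is necessary even when the noise law is known. Wang and Gao [11] recently obtained cost-free adaptation to an unknown symmetric log-concave law in the location model, where no window is selected. We know of no earlier characterization of the laws that allow cost-free pointwise adaptation to smoothness.

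#### 1.1.2 Differentiation under Bounded Noise

The differentiators of [12, 13] are optimal against worst-case noise, given a bound on a higher derivative. Pavlov and Ruderman [14] combine constrained least squares with window adaptation. Growing a window while some line fits a band is an old idea [15], and it underlies the maximal segments of digital geometry. Lachaud and de Vieilleville [16] give an average tangent error $O(h^{2/3})$ for such segments on a family of convex shapes digitized at step $h$. The exponent $2/3$ in Section 5 agrees with theirs. We add causality, a pointwise bound without convexity, all moments, and matching lower bounds over all estimators.

### 1.2 Main Contributions

**An exact mean value property.** The polynomial selected by LAWE meets the noise-free signal in every derivative up to its degree (Theorem 1). An oracle inequality without a logarithm follows for each noise sequence (Theorem 2).

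**A characterization of free adaptation.** For log-concave noise we give a necessary and sufficient condition for adaptation without loss, and show that LAWE succeeds whenever any estimator does (Theorem 3). For uniform and similar noise, even the noise bound may be unknown (Proposition 1).

**Sharp rates under quantization.** With no random model for the rounding error, LAWE is minimax up to constants in every time-averaged $L^r$ norm, even among non-causal estimators (Theorem 4).

### 1.3 Organization

Section 2 sets up the problem and Section 3 defines LAWE. Section 4 contains the oracle inequality and the characterization. Section 5 studies encoders, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

The derivative order is $n\ge0$, and $\Pi_p$ is the space of polynomials of degree at most $p$, where $p\ge n$. The oscillation $\operatorname{osc}_I g$ is $\sup_I g-\inf_I g$. For a random variable, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

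### 2.2 Signal Model

Time is measured in sampling intervals, and we observe $y_k=x(k)+w_k$. At time $k$ the estimator has the last $M\ge 2p+1$ samples. Indexing them by lag, put $u(s)=x(k-s)$ for $0\le s\le M$, and
$$
z_i=y_{k-i}=u(i)+\varepsilon_i,\qquad 0\le i<M .
$$
The target is $\theta=u^{(n)}(0)=(-1)^nx^{(n)}(k)$. Until Section 4.2 we assume that $|\varepsilon_i|\le\delta$ for a known $\delta>0$. The noise is otherwise arbitrary and may depend on the signal.

### 2.3 Bias and Edge Gap

For $u\in C^p[0,M]$, the usual bound on the bias of a window of length $N$ is, up to a constant,
$$
B(N)=N^{p-n}\operatorname{osc}_{[0,N]}u^{(p)} .
$$
The role of the standard deviation is played by the following quantity.

**Definition 1 (Edge gap).** For $2p+1\le N\le M$, let $m=\lfloor N/(2p+1)\rfloor$ and form the blocks $I_j=\{2jm,\dots,(2j+1)m-1\}$, $0\le j\le p$. The edge gap is
$$
G(N)=\max_{0\le j\le p}\ \max\Big\{\min_{i\in I_j}(\delta-\varepsilon_i),\ \min_{i\in I_j}(\delta+\varepsilon_i)\Big\}.
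$$

Thus $G(N)$ is small when the noise comes close to both edges of its range in every block.

## 3 The Leaning Adaptive Window Estimator (LAWE)

### 3.1 Definition and Mean Value Property

The polynomials that pass the residual test on a window of length $N$ form the set
$$
\mathcal F_N=\{P\in\Pi_p:\ |z_i-P(i)|\le\delta\ \text{ for } 0\le i<N\}.
$$
These sets decrease with $N$. They are compact for $N\ge p+1$, and $\mathcal F_{p+1}\neq\emptyset$.

> **Algorithm 1 (LAWE).** *Input:* $z_0,\dots,z_{M-1}$, bound $\delta$, degree $p$, order $n$.
>
> 1. Find the largest $\hat N\le M$ with $\mathcal F_{\hat N}\ne\emptyset$.
> 2. If $\hat N<M$, let $\hat P$ minimize $|z_{\hat N}-P(\hat N)|$ over $P\in\mathcal F_{\hat N}$. Otherwise take any $\hat P\in\mathcal F_M$.
> 3. Return $\hat\theta=\hat P^{(n)}(0)$.

Ties are broken by any measurable rule. In Step 2 the fit leans as far as it can toward the first sample that it cannot accommodate.

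**Theorem 1 (Mean value property).** *Let $u\in C^p[0,M]$ and $\hat N<M$. For each $0\le l\le p$ there is $\xi_l\in[0,\hat N]$ with $\hat P^{(l)}(\xi_l)=u^{(l)}(\xi_l)$. Consequently,*
$$
|\hat\theta-\theta|\le B(\hat N).
$$

*Proof.* See Appendix A.

**Remark 1 (No overshoot).** For $p=n$ the theorem says that $\hat\theta=u^{(n)}(\xi_n)$. The output is an exact past value of the derivative, and the noise affects only its age.

### 3.2 Computational Complexity

Each test is a linear program in $p+1$ variables, solvable in $O(N)$ operations for fixed $p$ [17]. Doubling and bisection give $O(\hat N\log(2\hat N))$ operations per sample. For $p=1$, O'Rourke's algorithm [15] gives $O(\hat N)$.

### 3.3 Conceptual Comparison: ICI, AWVE, and LAWE

AWVE tests one fitted polynomial, and that polynomial can leave the band when the model is correct. For $u=0$ and three samples, the middle residual of the least-squares line is $(2\varepsilon_1-\varepsilon_0-\varepsilon_2)/3$, which can exceed $\delta$.

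ICI can also stop falsely, and its logarithm is the cost of making this rare. LAWE never stops on a polynomial signal of degree at most $p$. For $p=0$ its stopping rule is that of ICI with the sure intervals $[z_i-\delta,z_i+\delta]$. The issue is whether a test with no false alarms has enough power.

## 4 Oracle Inequality and Free Adaptation

### 4.1 An Oracle Inequality

**Theorem 2 (Pathwise oracle inequality).** *For every $u\in C^p[0,M]$ and every noise sequence bounded by $\delta$,*
$$
|\hat\theta-\theta|\le C_p\min_{2p+1\le N\le M}\big\{B(N)+N^{-n}G(N)\big\},\tag{1}
$$
*where $C_p$ depends only on $p$.*

*Suppose also that the $\varepsilon_i$ are independent, and that for some $c_0,\alpha>0$ and both signs, $\Pr(\pm\varepsilon_i\ge\delta-t)\ge c_0(t/\delta)^\alpha$ for $0\le t\le2\delta$. Then for every $r\ge1$,*
$$
\|\hat\theta-\theta\|_r\le C\min_{2p+1\le N\le M}\big\{B(N)+\delta N^{-n-1/\alpha}\big\},\tag{2}
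$$
*where $C$ depends only on $p,r,\alpha,c_0$.*

*Proof.* See Appendix A.

**Remark 2 (Comparison with the linear oracle).** The Gaussian bounds stated in [1] grow with the number of candidate windows, whereas (2) does not. For $\alpha<2$ its noise term is also of smaller order than the standard deviation $\delta N^{-n-1/2}$ of a least-squares filter. Take $p=n=1$, uniform noise with $\delta=1/2$, and a small constant acceleration $\kappa$. The best least-squares window has root mean square error of order $\kappa^{3/5}$, while (2) gives $\kappa^{2/3}$. In this example LAWE improves on the oracle that SURDE aims to match.

### 4.2 When Is Adaptation Free?

Now let the $\varepsilon_i$ be i.i.d. with a known log-concave density $f$, whose support may be unbounded. Define
$$
h(t)=1-\int\sqrt{f(w)f(w-t)}\,dw .
$$
Let $S_+(t)$ and $S_-(t)$ be the masses within distance $t$ of the upper and lower endpoints of the support. Each is zero if its endpoint is infinite.

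For $\beta>n$, put $d=\lceil\beta\rceil-1$. Let $\Sigma_M(\beta,L)$ consist of the signals $u(s)=g(s/M)$ with
$$
|g^{(d)}(t)-g^{(d)}(t')|\le L|t-t'|^{\beta-d},\qquad t,t'\in[0,1].
$$
The limit $M\to\infty$ corresponds to faster sampling of a fixed time interval. Let $\mathcal R_M(\beta,L)$ be the minimax mean squared error for $\theta$ over this class, with $f,\beta,L$ known. An estimator is *rate-optimal* on the class if its maximal mean squared error there is $O(\mathcal R_M(\beta,L))$.

**Theorem 3 (Characterization of free adaptation).** *For every $n\ge0$ and every log-concave density $f$, the following are equivalent.*

*(i) For some $n<\beta_1<\beta_2$ and $L>0$, a single estimator is rate-optimal on both $\Sigma_M(\beta_1,L)$ and $\Sigma_M(\beta_2,L)$.*

*(ii) There is $c>0$ such that $\min\{S_+(t),S_-(t)\}\ge c\,h(t)$ for all small $t>0$.*

*(iii) The support is bounded. After it is centered to $[-\delta,\delta]$, LAWE of any degree $p\ge n$ is rate-optimal on $\Sigma_M(\beta,L)$ for all $\beta\in(n,p+1]$ and $L>0$.*

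*Proof.* See Appendix B.

**Remark 3 (Examples).** Let $f(w)\propto(1-w^2)^{\alpha-1}$ on $[-1,1]$, with $\alpha\ge1$. Then $S_\pm(t)\asymp t^\alpha$. Separating the two edge strips from the interior gives
$$
h(t)\asymp t^\alpha+t^2\int_t^1s^{\alpha-3}\,ds .
$$
Adaptation is therefore free exactly when $\alpha<2$. In that range LAWE estimates $g^{(n)}(0)$ at the rate $M^{-(\beta-n)/(\alpha\beta+1)}$.

Adaptation is also free for a Gaussian law truncated on both sides. It is not free for Gaussian, Laplace, exponential or triangular noise. In particular, bounded support is not sufficient.

### 4.3 An Unknown Noise Bound

Take $\lfloor M/N\rfloor$ disjoint windows of $N$ consecutive samples. Let $W(N)$ be the largest value of $\min_{P\in\Pi_p}\max_i|z_i-P(i)|$ over these windows, and set
$$
\hat\delta=\min_{p+2\le N\le M/\log^2M}\ (1+1/N)\,W(N).
$$

**Proposition 1 (No knowledge of the noise).** *Let $f$ be symmetric and log-concave with support $[-\delta,\delta]$, and bounded away from zero there. Then LAWE with $\hat\delta$ in place of $\delta$ is rate-optimal on $\Sigma_M(\beta,L)$ for all $\beta\in(n,p+1]$ and $L>0$.*

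*Proof.* See Appendix C.

## 5 Encoder Case Study

### 5.1 Setup

An encoder reports $y_k=\lfloor x(k)\rfloor+\tfrac12$. Its error is a deterministic function of the signal, so (2) does not apply, but (1) does. Take $p=n=1$ and $\delta=1/2$, and write $\hat v_k=-\hat\theta$ for the velocity estimate at time $k$.

The difficult velocities lie near fractions with small denominators. For an acceleration bound $\kappa$, put $q_0=\kappa^{-1/3}$ and
$$
\mathcal V_\lambda=\bigcup_{1\le q<q_0/\lambda^2}\ \bigcup_{a\in\mathbb Z}\Big\{v:\ \Big|v-\frac aq\Big|\le\frac1{\lambda q_0q}\Big\}.
$$
This set has measure at most $2\lambda^{-3}$ per unit interval, and it is empty for $\lambda=\kappa^{-1/6}$. Let $\mathcal X_\kappa$ be the class of $C^2$ signals on $\mathbb R$ with $\kappa/2\le x''\le\kappa$.

### 5.2 Results and Discussion

**Theorem 4 (Velocity from quantized samples).** *Let $\kappa>0$ be sufficiently small and $M\ge6\kappa^{-1/2}$.*

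*(a) If $|x''|\le\kappa$, $1\le\lambda\le\kappa^{-1/6}$ and $x'(k)\notin\mathcal V_\lambda$, then $|\hat v_k-x'(k)|\le C\lambda\kappa^{2/3}$, with $C$ absolute.*

*(b) For $r\ge1$ and every integer $T\ge4/\kappa$,*
$$
\inf_{\tilde v}\sup_{x\in\mathcal X_\kappa}\Big(\frac1T\sum_{k=1}^T|\tilde v_k-x'(k)|^r\Big)^{1/r}\asymp
\begin{cases}
\kappa^{2/3},& r<3,\\
\kappa^{2/3}\log^{1/3}(1/\kappa),& r=3,\\
\kappa^{1/2+1/(2r)},& r>3.
\end{cases}
$$
*The infimum is over all estimators, causal or not, and the constants depend only on $r$. LAWE attains these orders for all $r$ simultaneously.*

*Proof.* See Appendix D.

**Remark 4 (Physical units).** With resolution $\Delta$, sampling interval $T_s$ and acceleration of order $L$, we have $\kappa=LT_s^2/\Delta$. The root mean square velocity error is then of order $(\Delta L^2T_s)^{1/3}$. It tends to zero under faster sampling, although the worst-case guarantee of order $\sqrt{L\Delta}$ [12] does not. Given enough memory, LAWE needs no knowledge of $L$.

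## 6 Conclusion

Two changes turn the residual test of AWVE into a rate-optimal procedure: test whether any polynomial fits the band, and lean toward the sample that ends the search. Among log-concave noise laws, the resulting estimator adapts without loss exactly when this is possible at all. It is also rate-optimal for quantized samples of accelerating signals.

The guarantees require a hard noise bound, and a single outlier can void them. Tolerance to rare outliers, sharp constants, and higher derivatives under quantization remain open.

## Appendix A: Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

We use Chebyshev's alternation argument. Let $e_i=z_i-\hat P(i)$ and $\mathcal A=\{0\le i\le\hat N:|e_i|\ge\delta\}$. Since $\mathcal F_{\hat N+1}$ is empty, $\hat N\in\mathcal A$.

Suppose that $e_i$ changes sign at most $p$ times along $\mathcal A$. Placing a root at each change gives $R\in\Pi_p$ with $R(i)e_i>0$ on $\mathcal A$. For small $\eta>0$, the polynomial $\hat P+\eta R$ lies in $\mathcal F_{\hat N}$ and is strictly closer to $z_{\hat N}$ at lag $\hat N$. This contradicts Step 2. Hence $e_i$ alternates in sign on some $p+2$ points of $\mathcal A$.

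Put $g=u-\hat P$, so that $g(i)=e_i-\varepsilon_i$. Then $g(i)\ge0$ when $e_i\ge\delta$, and $g(i)\le0$ when $e_i\le-\delta$. Thus $g$ alternates weakly in sign on $p+2$ points.

If a function alternates weakly on $j$ points, the mean value theorem shows that its derivative does so on $j-1$ points. For $l\le p$, the function $g^{(l)}$ therefore alternates weakly on at least two points, and so it has a zero $\xi_l\in[0,\hat N]$.

Since $\hat P^{(p)}$ is constant, $|g^{(p)}|\le\operatorname{osc}_{[0,\hat N]}u^{(p)}$ on $[0,\hat N]$. Integrating successively from $\xi_{p-1},\dots,\xi_n$ gives $|g^{(n)}(0)|\le B(\hat N)$. ∎

### A.2 Accuracy of Feasible Polynomials

Part (b) of the next lemma is a two-sided counterpart of [10, Theorem 3.1].

**Lemma 1.** *Let $2p+1\le N\le M$.*

*(a) If $R\in\Pi_p$ satisfies $|R|\le\eta$ at some point of the convex hull of each block $I_j$, then $|R^{(n)}(0)|\le C_pN^{-n}\eta$.*

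*(b) Suppose that $Q\in\Pi_p$, $Q^{(n)}(0)=\theta$ and $|u-Q|\le b$ on $[0,N]$. Then every $P\in\mathcal F_N$ satisfies*
$$
|P^{(n)}(0)-\theta|\le C_pN^{-n}\big(b+G(N)\big).
$$

*Proof.* (a) The $p+1$ points lie in $[0,N]$ and are separated by at least $m\ge N/(4p+2)$. Differentiate Lagrange's interpolation formula.

(b) For $R=P-Q$ and $i<N$, feasibility gives
$$
-b-(\delta-\varepsilon_i)\le R(i)\le b+(\delta+\varepsilon_i).
$$
Put $\eta=b+G(N)$. In each block, $R$ takes a value at least $-\eta$ and a value at most $\eta$. By continuity, (a) applies. ∎

### A.3 Proof of Theorem 2

Fix $N$. If $N>\hat N$, Theorem 1 bounds the error by $B(\hat N)\le B(N)$. If $N\le\hat N$, then $\hat P\in\mathcal F_N$. Apply Lemma 1(b) to the degree-$p$ Taylor polynomial of $u$ at $0$, with $b=N^nB(N)$. This proves (1).

Under the additional assumption,
$$
\Pr(G(N)>t)\le2(p+1)\exp\{-c_0m(t/\delta)^\alpha\}.
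$$
Hence $\|G(N)\|_r\le C\delta N^{-1/\alpha}$, and (2) follows. ∎

## Appendix B: Proof of Theorem 3

Constants in this appendix may depend on $f,n,p,\beta,L$, but not on $M$ or $u$. We take $M$ large. The implication (iii) ⇒ (i) is immediate.

### B.1 The Minimax Rate

We use Prékopa's theorem [18]: marginals of log-concave functions are log-concave. It shows that the distribution and survival functions of $f$ are log-concave, and so is the affinity $A=1-h$.

The function $A$ is even and continuous, equals one only at zero, and vanishes at infinity. Hence it decreases strictly on $[0,\infty)$ while positive, and $A(\lambda t)\le A(t)^\lambda$ for $\lambda\ge1$. Also, $\sqrt h$ is subadditive, being a multiple of an $L^2$ distance between translates. Finally, $h\le-\log A\le2h$ when $h\le1/2$. For $\lambda\ge1$ these facts give
$$
h(\lambda t)\le4\lambda^2h(t),\qquad\text{and}\qquad h(\lambda t)\ge\tfrac\lambda2h(t)\ \text{ if } h(\lambda t)\le\tfrac12. \tag{B.1}
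$$

For real $N\ge1$, define $\rho(N)>0$ by $h(\rho(N))=1/(2N)$. By (B.1),
$$
\tfrac12(N'/N)^{1/2}\le\rho(N)/\rho(N')\le2N'/N,\qquad N\le N'. \tag{B.2}
$$
Define $N_\beta$ and $\tau_\beta$ by
$$
L(N_\beta/M)^\beta=\rho(N_\beta),\qquad \tau_\beta=N_\beta^{-n}\rho(N_\beta).
$$
As $M$ grows, $N_\beta$ increases to infinity and $N_\beta/M$ decreases to zero.

For $u\in\Sigma_M(\beta,L)$, let $Q$ be its Taylor polynomial of degree $d$ at zero. Then $Q^{(n)}(0)=\theta$ and
$$
|u-Q|\le b_N:=(N/N_\beta)^\beta\rho(N_\beta)\quad\text{on }[0,N]. \tag{B.3}
$$

For lower bounds, fix a smooth $\phi:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$, has $\phi^{(n)}(0)\ne0$, and has $\beta$-Hölder seminorm at most one. For $\lambda\ge1$, put
$$
u_\lambda(s)=\lambda^\beta\rho(N_\beta)\,\phi\big(s/(\lambda N_\beta)\big).
$$
Then $\pm u_\lambda\in\Sigma_M(\beta,L)$ and $u_\lambda^{(n)}(0)=\phi^{(n)}(0)\lambda^{\beta-n}\tau_\beta$. At most $2\lambda N_\beta$ samples of $u_\lambda$ are nonzero.

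**Lemma 2.** *For every log-concave $f$, $\mathcal R_M(\beta,L)\asymp\tau_\beta^2$.*

*Proof.* **Lower bound.** The affinity between the data laws under $0$ and $u_1$ is at least $(1-1/(2N_\beta))^{2N_\beta}\ge1/4$. Le Cam's two-point inequality [19, Chapter 2] bounds the minimax risk below by an absolute constant times the squared affinity times the squared difference of the targets. This is at least $c\tau_\beta^2$.

**Upper bound.** Let $\psi$ be the right derivative of $-\log f$ in the interior of the support. Set $\psi=-\infty$ at and below a finite lower endpoint, and $\psi=+\infty$ at and above a finite upper endpoint. A sum containing $-\infty$ is taken to be $-\infty$. For $\mathbf v\in\mathbb R^m$, define
$$
\mu(\mathbf v)=\sup\Big\{t:\sum_i\psi(v_i-t)\ge0\Big\}.
$$
This statistic is finite, translation equivariant, and nondecreasing in each coordinate.

If $\mu(\boldsymbol\varepsilon)>t>0$, then $\sum_i\psi(\varepsilon_i-t)\ge0$, and almost surely all the arguments are interior points. Convexity of $-\log f$ then gives $\prod_i f(\varepsilon_i-t)\ge\prod_i f(\varepsilon_i)$. Likewise, $\mu(\boldsymbol\varepsilon)<-t$ implies $\prod_i f(\varepsilon_i+t)\ge\prod_i f(\varepsilon_i)$. Markov's inequality for the square root of the likelihood ratio yields
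$$
\Pr\big(|\mu(\boldsymbol\varepsilon)|>\lambda\rho(m)\big)\le2A(\lambda\rho(m))^m\le2e^{-\lambda/2},\qquad\lambda\ge1. \tag{B.4}
$$

Take $p=d$ and $N=\lfloor N_\beta\rfloor$, and let $\mu_j$ denote $\mu$ applied to block $I_j$. Choose $\tilde P\in\Pi_p$ to minimize $\max_j|\mu_j(z-P)|$ to within $\rho(N_\beta)$. By monotonicity, equivariance and (B.3),
$$
|\mu_j(z-Q)|\le\rho(N_\beta)+|\mu_j(\boldsymbol\varepsilon)|.
$$
For the same reason, $\mu_j(z-Q)-\mu_j(z-\tilde P)$ lies between the minimum and maximum of $\tilde P-Q$ on $I_j$. It is therefore a value of $\tilde P-Q$ on the convex hull of $I_j$. Lemma 1(a) gives
$$
|\tilde P^{(n)}(0)-\theta|\le CN^{-n}\big(\rho(N_\beta)+\max_j|\mu_j(\boldsymbol\varepsilon)|\big).
$$
By (B.4) and (B.2), the mean square of the right side is at most $C\tau_\beta^2$. ∎

### B.2 Proof that (ii) Implies (iii)

Condition (ii) forces both endpoints to be finite. Center the support to $[-\delta,\delta]$. Since $u$ need not belong to $C^p$, we replace Theorem 1 by a bound on the probability of stopping early.

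**1) Edge gaps.** After decreasing $c$, condition (ii) holds for all $t\le\rho(1)$. The functions $1-S_\pm$ are log-concave and equal one at zero, so $1-S_\pm(\lambda t)\le(1-S_\pm(t))^\lambda$ for $\lambda\ge1$. Therefore
$$
\Pr\big(G(N)>\lambda\rho(m)\big)\le2(p+1)e^{-c\lambda/2}.
$$
By (B.2), $\|G(N)\|_r\le C_r\rho(N)$ for every $r\ge1$.

**2) Early stopping.** Let $N\le N_\beta$, so that $2b_N\le\delta$ for large $M$. If $\hat N<N$, neither $Q+b_N$ nor $Q-b_N$ is in $\mathcal F_N$. By (B.3), the first failure requires a lag $i<N$ with $\varepsilon_i<-\delta+2b_N$. The second requires a lag $i'<N$ with $\varepsilon_{i'}>\delta-2b_N$. These lags are distinct.

The quantity $2h(t)=\int(\sqrt{f(w)}-\sqrt{f(w\pm t)})^2dw$ is at least the mass that one density puts outside the support of the other. Thus $S_\pm\le2h$. Independence and (B.1) give
$$
\Pr(\hat N<N)\le N^2S_-(2b_N)S_+(2b_N)\le C(N/N_\beta)^{2+2\beta}. \tag{B.5}
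$$

**3) Summation over scales.** Let $N_j=\lfloor2^{-j}N_\beta\rfloor$, and let $J$ be the last index with $N_J\ge2p+1$. Partition the sample space into
$$
E_0=\{\hat N\ge N_0\},\qquad E_j=\{N_j\le\hat N<N_{j-1}\}\ \ (1\le j\le J),\qquad E_{J+1}=\{\hat N<N_J\}.
$$
On $E_j$ the error is bounded by a random variable $X_j$ satisfying
$$
\|X_j\|_r\le C_r2^{j(n+1)}\tau_\beta .
$$
For $j\le J$, this follows from Lemma 1(b) at $N_j$, Step 1 and (B.2). For $j=J+1$, we have $|\hat P-Q|\le3\delta$ at lags $0,\dots,p$, so $X_{J+1}$ can be taken constant. This suffices because $2^{J(n+1)}\tau_\beta\asymp N_\beta\rho(N_\beta)\ge\rho(1)/2$.

By (B.5), $\Pr(E_j)\le C2^{-2j(1+\beta)}$. Since $\beta>n$, we may fix $r>2$ with $(1+\beta)(1-2/r)>1+n$. Hölder's inequality gives
$$
\mathbb E(\hat\theta-\theta)^2\le\sum_j\|X_j\|_r^2\Pr(E_j)^{1-2/r}\le C\tau_\beta^2 .
$$
Lemma 2 now gives (iii). ∎

### B.3 Proof that (i) Implies (ii)

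Let $\tilde\theta$ be rate-optimal on both classes, and write $\beta=\beta_1$.

**1) A test with vanishing level.** For each fixed $\Lambda\ge1$, (B.2) gives $L(\Lambda N_\beta/M)^{\beta_2}=o(\rho(\Lambda N_\beta))$. Hence $N_{\beta_2}/N_\beta\to\infty$, and so $\tau_{\beta_2}/\tau_\beta\to0$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the data laws under $0$ and $u_\lambda$. Put $E=\{|\tilde\theta|\ge|u_\lambda^{(n)}(0)|/2\}$. By Lemma 2 and Chebyshev's inequality, we can fix $\lambda$ so large that $\mathbb P_1(E)\ge3/4$ for all large $M$. Since $0\in\Sigma_M(\beta_2,L)$, we also have $\mathbb P_0(E)\to0$.

**2) Some sample must have likelihood ratio above two.** We use a truncation familiar from contiguity theory [20]. Put $t_i=u_\lambda(i)$, $f_i=f(\cdot-t_i)$ and $V_i=\{f_i>2f\}$. With $0/0=0$,
$$
\int_{V_i^c}\frac{f_i^2}{f}=\int_{V_i^c}\frac{(f_i-f)^2}{f}+\int_{V_i^c}(2f_i-f)\le12h(t_i)+1 .
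$$
Here we used $(\sqrt{f_i}+\sqrt f)^2\le6f$ off $V_i$, and $2f_i-f\ge0$ on $V_i$. By (B.1), $\sum_ih(t_i)\le4\lambda^{2\beta+1}$.

Let $\Omega$ be the event that $z_i\notin V_i$ for every $i$. The Cauchy–Schwarz inequality gives $\mathbb P_1(E\cap\Omega)\le C\,\mathbb P_0(E)^{1/2}\to0$. Thus $\mathbb P_1(\Omega^c)\ge1/2$ for all large $M$. By the union bound, some $t\in(0,\lambda^\beta\rho(N_\beta)]$ satisfies
$$
\Pr\big(f(\varepsilon)>2f(\varepsilon+t)\big)\ge\omega_M:=\frac1{4\lambda N_\beta}. \tag{B.6}
$$

**3) Quantile spacings.** Define $\gamma(\omega)$ by $\Pr(\varepsilon>\gamma(\omega))=\omega$. By log-concavity, $f(w+t)/f(w)$ is nonincreasing in $w$ on the support. So (B.6) implies $f(w+t)\le f(w)/2$ for almost every $w>\gamma(\omega_M)$. Integrating over $w>\gamma(\omega)$ gives
$$
\gamma(\omega/2)-\gamma(\omega)\le\lambda^\beta\rho(N_\beta),\qquad\omega\le\omega_M .
$$
Given a small $\omega$, take the largest $M$ with $\omega_M\ge\omega$. Since $N_\beta/M$ decreases, $\omega_{M+1}\ge\omega_M/2$, and hence $N_\beta\asymp1/\omega$. For all small $\omega$ we obtain
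$$
\gamma(\omega/2)-\gamma(\omega)\le C\rho(1/\omega).
$$

**4) The endpoint.** Sum this bound over $\omega,\omega/2,\omega/4,\dots$, using $\rho(2^j/\omega)\le2^{1-j/2}\rho(1/\omega)$ from (B.2). The upper endpoint is therefore finite and lies within $C\rho(1/\omega)$ of $\gamma(\omega)$. Consequently,
$$
S_+\big(C\rho(1/\omega)\big)\ge\omega=2h\big(\rho(1/\omega)\big).
$$
By (B.1), $S_+(t)\ge c\,h(t)$ for all small $t$. The same argument with $-u_\lambda$ treats $S_-$. ∎

## Appendix C: Proof of Proposition 1

Here $S_\pm(t)\ge ct$ for small $t$. Also, $h(t)$ is at most the total variation distance between the shifts, which is at most $t\|f\|_\infty$. So (ii) holds, $\rho(N)\asymp1/N$, and $N_\beta\asymp M^{\beta/(\beta+1)}$.

**1) Upper bound on $\hat\delta$.** Take $N=\lfloor N_\beta\rfloor$ and use a Taylor polynomial in each window. Then $W(N)\le\delta+\rho(N_\beta)$, so $\hat\delta\le\delta+C\rho(N_\beta)$ always.

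**2) Lower bound on $\hat\delta$.** Consider one window of length $N\ge p+2$, first with $u=0$. Cut it into $p+2$ consecutive blocks of nearly equal size. With probability at least $c$, for every $j$ the $j$th block contains a sample with $(-1)^j\varepsilon_i\ge\delta N/(N+1)$. A polynomial in $\Pi_p$ cannot alternate strictly in sign at $p+2$ points. On this event, the minimax residual is therefore at least $\delta N/(N+1)$.

The minimax residual is a seminorm of the data. Anderson's theorem [21] states that translating a symmetric log-concave random vector cannot increase the probability of a symmetric convex set. The same probability bound thus holds for every $u$. Independence across windows and a union bound over $N$ give
$$
\Pr(\hat\delta<\delta)\le M(1-c)^{\lfloor\log^2M\rfloor}.
$$

**3) Risk.** On $\{\hat\delta<\delta\}$ the error is bounded by a constant, by feasibility at lags $0,\dots,p$. Since $\tau_\beta\ge cM^{-n-1}$, this event contributes $o(\tau_\beta^2)$.

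On its complement the feasible sets only grow, so the bound (B.5) persists. Lemma 1(b) holds with $G(N)+\hat\delta-\delta$ in place of $G(N)$. By Step 1, the summation in Section B.2 again gives $C\tau_\beta^2$. ∎

## Appendix D: Proof of Theorem 4

Dividing a curve according to rational approximations of its slope is standard in lattice point theory [22].

### D.1 The Pointwise Bound

Let $v=x'(k)$ and $X=\lambda q_0$. Dirichlet's approximation theorem gives coprime integers $a,q$ with $1\le q\le X$ and $|v-a/q|\le1/(qX)$. Since $v\notin\mathcal V_\lambda$, we have $q\ge q_0/\lambda^2$.

Take $N=3\lceil X\rceil\le6\kappa^{-1/2}\le M$. Each block then contains $q$ consecutive lags $i_0+l$, $0\le l<q$. At these lags,
$$
\big|u(i_0+l)-\big(u(0)-vi_0-al/q\big)\big|\le\eta:=1/q+\kappa N^2/2 .
$$
Modulo one, the approximating values run through a translate of $q^{-1}\mathbb Z$. One of them lies in $[\eta,\eta+1/q)$ modulo one, and one lies in $[-\eta-1/q,-\eta)$.

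With $\{\cdot\}$ denoting the fractional part, $\delta-\varepsilon_i=\{u(i)\}$ and $\delta+\varepsilon_i=1-\{u(i)\}$. Hence
$$
G(N)\le2\eta+1/q=3/q+\kappa N^2,
$$
the bound being trivial if its right side is at least one. Since $B(N)\le\kappa N$, (1) gives
$$
|\hat v_k-v|\le C\Big(\kappa N+\frac1{qN}\Big)\le C\lambda\kappa^{2/3}.
$$
This proves (a).

### D.2 The Time-Averaged Upper Bound

For $x\in\mathcal X_\kappa$, the velocities $x'(1),\dots,x'(T)$ are spaced at least $\kappa/2$ apart and lie in an interval of length $\kappa T$. For each $q<q_0/\lambda^2$, at most $Cq\kappa T$ of the corresponding intervals in $\mathcal V_\lambda$ meet this range. Each contains at most
$$
1+\frac4{\kappa\lambda q_0q}\le\frac5{\kappa\lambda q_0q}
$$
of the velocities. Summing over $q$, the fraction of times with $x'(k)\in\mathcal V_\lambda$ is at most $C\lambda^{-3}$. This fraction is zero at $\lambda=\kappa^{-1/6}$. Part (a) therefore gives
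$$
\frac1T\sum_{k=1}^T|\hat v_k-x'(k)|^r\le C_r\kappa^{2r/3}\Big(1+\int_1^{\kappa^{-1/6}}\lambda^{r-4}\,d\lambda\Big).
$$
Evaluating the integral gives the three upper bounds.

### D.3 The Lower Bound

**1) A random signal.** Let $x_0(t)=\frac38\kappa t^2$. Consider the reduced fractions $\nu=a/q$ with $q\le q_0$ and $1\le\nu\le\frac34\kappa T-1$. Define $t_\nu$ by $x_0'(t_\nu)=\nu$, and put
$$
\ell_q=\tfrac12(\kappa q)^{-1/2},\qquad J_\nu=[t_\nu,t_\nu+\ell_q]\subset[1,T].
$$
Any other such fraction is at distance at least $1/(qq_0)$ from $\nu$. Moreover, $\ell_q<1/(\kappa qq_0)$ because $q\le q_0$. The intervals $J_\nu$ are therefore disjoint.

Fix a smooth nonzero $\chi$ supported in $(0,1)$ with $|\chi''|\le1/4$, so that $|\chi|\le1/8$. Let $U$ be uniform on $[0,1]$, and let the $\sigma_\nu$ be independent uniform signs, independent of $U$. Set
$$
x=U+x_0+\sum_\nu\sigma_\nu g_\nu,\qquad g_\nu(t)=\kappa\ell_q^2\,\chi\big((t-t_\nu)/\ell_q\big).
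$$
Every such signal belongs to $\mathcal X_\kappa$.

**2) Each sign is usually invisible.** For every integer $k\in J_\nu$,
$$
\big|x(k)-\big(U+x_0(t_\nu)-\nu t_\nu+\nu k\big)\big|\le\tfrac12\kappa\ell_q^2=\frac1{8q}.
$$
With probability $3/4$, the number $U+x_0(t_\nu)-\nu t_\nu$ is at distance more than $1/(8q)$ from $q^{-1}\mathbb Z$. Since $\nu k\in q^{-1}\mathbb Z$, flipping $\sigma_\nu$ then changes no observation.

Averaging over the two signs, every estimator satisfies
$$
\mathbb E\sum_{k\in J_\nu}|\tilde v_k-x'(k)|^r\ge\frac34\sum_{k\in J_\nu}|g_\nu'(k)|^r\ge c_r\,\ell_q(\kappa\ell_q)^r .
$$
The last step holds because $\ell_q\ge q_0/2$ is large.

**3) Summation.** There are at least $c\kappa T\varphi(q)$ fractions with denominator $q$, where $\varphi$ is Euler's totient function. Hence
$$
\mathbb E\,\frac1T\sum_{k=1}^T|\tilde v_k-x'(k)|^r\ge c_r\,\kappa^{(r+1)/2}\sum_{q\le q_0}\varphi(q)\,q^{-(r+1)/2}.
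$$
We have $\sum_{q\le X}\varphi(q)\sim3X^2/\pi^2$. By partial summation, the sum on the right is of order $q_0^{(3-r)/2}$ for $r<3$, of order $\log q_0$ for $r=3$, and of order one for $r>3$. Substituting $q_0=\kappa^{-1/3}$ and taking $r$th roots gives the three lower bounds. ∎
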